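# Discretization Drift in Monotone Games Is Decided by the Bilinear Game

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient methods for two-player games drift away from the flow that they discretize, and this drift can destroy convergence. Backward error analysis describes the drift over one update, but does not say when it is harmless over a whole run. We settle this question for analytic convex-concave games and a class of schemes that includes alternating updates, Runge–Kutta methods, momentum and gradient-norm regularizers. With a small constant learning rate, a scheme stays bounded and converges on average at rate $O(1/T)$ on every such game if and only if it stays bounded on the scalar game $E=\phi\theta$. It then also converges whenever the flow does, and to the same equilibrium. In particular, plain alternating gradient descent attains the optimal global rates on polynomial games of any fixed degree, with constants independent of the dimension. With $q$ bounded derivatives it attains them up to an exponent $O(1/q)$. Analyticity cannot be weakened to infinite differentiability. The proofs rest on a rigidity inequality for monotone vector fields.

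## 1 Introduction

Games are often analyzed in continuous time and trained in discrete time. Rosca, Wu, Dherin and Barrett (2021) called the discrepancy *discretization drift* (DD) and computed its leading term for simultaneous and alternating gradient descent. In zero-sum games they found interaction terms that can destabilize training. Their experiments showed three remedies: alternating the updates, using Runge–Kutta 4 (RK4), and canceling the interaction terms by explicit regularization.

Their expansion leaves an error of $O(h^3)$ per update, so it cannot decide whether a remedy works over an unlimited number of updates. Further terms would not close this gap, because a game can have arbitrarily weak damping, which a residual drift might overcome. We ask which schemes inherit the long-time behavior of the flow. For analytic convex-concave games, the answer can be read from one scalar example.

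**Contributions:** Theorem 3.1 shows that boundedness on $E=\phi\theta$ is necessary and sufficient for global stability and convergence on all analytic convex-concave games. For schemes that treat the players alike, it also covers general-sum monotone games. We further:

- Prove dimension-free rates, optimal for polynomial games and nearly optimal for sufficiently smooth games (Theorem 3.2).
- Construct a $C^\infty$ game on which Theorem 3.1 fails (Theorem 3.3).
- Prove that a monotone field differs from a fixed rotation by an amount controlled by its dissipation (Section 4).
- Decide which of the three remedies above converge (Section 5).

## 2 Background

**Backward error analysis:** This method models a numerical scheme by a perturbed differential equation. The perturbation series generally diverges, and even for analytic problems an exponentially small error remains (Hairer, Lubich and Wanner, 2006). We construct instead a modified energy that decreases exactly on analytic games.

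**Two-player games:** Let $z=(\phi,\theta)\in\mathbb R^d$ collect the players' parameters, and write the flow as $\dot z=-F(z)$. We assume that an equilibrium exists and place it at the origin. The game is *monotone* if $\langle F(z)-F(u),z-u\rangle\ge\mu|z-u|^2$ for all $z,u$ with $\mu=0$, and *$\mu$-strongly monotone* if this holds with $\mu>0$. A *convex-concave game* is the monotone game with $F=(-\nabla_\phi E,\nabla_\theta E)$, where $E$ is concave in $\phi$ and convex in $\theta$.

For runs with $|z_0|\le R$ we measure accuracy by $\operatorname{Gap}(z)=\max_{|u|\le4R}\Gamma(z,u)$, where

$$\Gamma(z,u)=E(u_\phi,\theta)-E(\phi,u_\theta)\qquad\text{or}\qquad\Gamma(z,u)=\langle F(u),z-u\rangle .$$

The first choice is the duality gap of a convex-concave game. The second is the usual gap of a general monotone game.

## 3 Discretization drift over long horizons

We write $F'$ for the Jacobian and $J$ for the skew-symmetric part of $F'(0)$. A *coefficient* is a matrix $c=\operatorname{diag}(aI,bI)$ with one scalar per player, and $c^\sharp=\operatorname{diag}(bI,aI)$.

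**Definition 3.1.** A *scheme* has a state $(z,p)$, where the memory $p$ is a finite, possibly empty, list of vectors in $\mathbb R^d$, initially zero. One update computes finitely many stages in order, each of one of the forms

$$k_i=hF(z+\delta_i),\qquad k_i=hF'(z+\delta_i)\,\delta_i',\qquad k_i=hF'(z+\delta_i)^{\top}\delta_i' .$$

Here $\delta_i,\delta_i'$ are linear combinations, with fixed coefficients, of the memory vectors and the earlier stages. The new state is

$$z^+=z-\sum_iB_ik_i,\qquad p^+=Mp+\sum_iC_ik_i ,$$

where the $B_i$ and the entries of $M$ and $C_i$ are fixed coefficients. We require that $M$ has spectral radius below $1$, and that the $B_i$ of the stages of the first form sum to $\operatorname{diag}(\alpha I,\lambda I)$ with $\alpha,\lambda>0$. The scheme is *symmetric* if all its coefficients are multiples of $I$.

The learning rates are $\alpha h$ and $\lambda h$. In the variables $\phi/\sqrt\alpha$ and $\theta/\sqrt\lambda$ we obtain a scheme with $\alpha=\lambda=1$. We state and prove the theorems in these variables.

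*Remark:* Momentum fits after a shift. The method $p^+=\beta p-(1-\beta)hF(w)$, $w^+=w+p^+$ with $|\beta|<1$ is a scheme in the variable $z=w+\beta p/(1-\beta)$.

Let $y_i$ be $z+\delta_i$, $\delta_i'$ or $-\delta_i'$, according to the form of stage $i$. Set

$$\hat z=\sum_iB_i^\sharp y_i,\qquad \bar z_T=\frac1T\sum_{t<T}\hat z_t .$$

This recovers the customary averages. For alternating gradient descent $\hat z_t=(\phi_{t+1},\theta_t)$, and for extragradient $\hat z_t$ is the extrapolated point.

**Definition 3.2.** A scheme *passes the bilinear test* if, for all sufficiently small $h>0$, all its runs on the scalar game $E=\phi\theta$ are bounded.

We call a game *admissible* for a scheme if the game is convex-concave, or if it is monotone and the scheme is symmetric.

### 3.1 DD in analytic games

**Theorem 3.1.** *Let a scheme pass the bilinear test, and let $F$ be admissible and real analytic on $\mathbb R^d$. For every $R$ there are $h_0,C>0$ such that the following hold whenever $0<h\le h_0$ and $|z_0|\le R$.*

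1. *For all $t$ and $T$, we have $|z_t|\le3R$ and $\operatorname{Gap}(\bar z_T)\le C/(hT)$.*
2. *There is an orthogonal projection $P$, depending only on the game, such that $z_t-z_t^{\rm bil}\to0$. Here $z_t^{\rm bil}$ is the run of the scheme on the field $z\mapsto Jz$ started at $Pz_0$.*
3. *If the flow started at $z_0$ converges, then $z_t$ converges to the same equilibrium.*

*Remark:* The test is also necessary, since a scheme that fails it violates part 1 on the analytic game $E=\phi\theta$.

### 3.2 Dimension-free rates

**Theorem 3.2.** *There is an absolute constant $a_0$ with the following property. Let a scheme pass the bilinear test, let $q\ge2$, and let $F\in C^q$ be admissible. Suppose that $|z_0|\le R$, and that $\|F'\|\le L$ and $\|F^{(q)}\|\le LR^{1-q}$ on the ball of radius $4R$. Then, with $C$ depending only on the scheme and $q$:*

1. *If $F$ is a polynomial of degree less than $q$, every $h\le1/(CL)$ gives $\operatorname{Gap}(\bar z_T)\le CR^2/(hT)$ for all $T$. If $F$ is also $\mu$-strongly monotone, then $|z_t|^2\le Ce^{-\mu ht/C}|z_0|^2$.*
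2. *In general, for each $T$ some constant $h$ gives $\operatorname{Gap}(\bar z_T)\le CLR^2\,T^{-1+a_0/q}$. If $F$ is $\mu$-strongly monotone and $\kappa=L/\mu$, some constant $h$ gives*
$$|z_t|^2\le C\exp\!\Big(-\frac{t}{C\kappa^{1+a_0/q}}\Big)|z_0|^2\quad\text{for all }t.$$

*Remark:* Part 1 gives gap $O(LR^2/T)$ and complexity $O(\kappa\log(1/\epsilon))$. These match the lower bounds for first-order methods, which already hold for quadratic games (Ouyang and Xu, 2021; Azizian et al., 2020).

### 3.3 DD beyond all orders

**Theorem 3.3.** *There is a $C^\infty$ strictly convex-concave game on $\mathbb R^2\times\mathbb R^2$ with the following properties. Its flow converges to the unique equilibrium from every point. For every integer $n\ge6$, alternating gradient descent with learning rate $2\sin(\pi/n)$ has a periodic orbit in the unit ball whose average is not the equilibrium.*

Alternating gradient descent passes the test, so parts 1 and 3 of Theorem 3.1 are false for $C^\infty$ games.

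### 3.4 Sketch of the proofs

Complete proofs are in the Supplementary Material.

**Step 1:** We write $F(z)=Jz+G(z)$ and bound $G'$ by the rate at which the flow loses energy. Only three vectors enter the bound, so its constant does not depend on $d$.

**Step 2:** We change coordinates so that, on the field $Jz$, the scheme is a rotation $U$ combined with a damping factor. The bilinear test says that this factor is at most $1$.

**Step 3:** Every remaining drift term contains $G$. We show that it is a small multiple of the dissipation averaged along the orbit of $U$, and we add a correction to the energy that pays for this average.

## 4 The rigidity of monotone games

Let $G(z)=F(z)-Jz$, and define the *dissipation*

$$D(z)=\langle F(z),z\rangle=\langle G(z),z\rangle\ge0 .$$

Along the flow, $\frac{d}{dt}|z|^2=-2D(z)$. Monotonicity gives $D(tz)\le D(z)$ for $0\le t\le1$.

**Definition 4.1.** Let $K\ge1$, $\eta\ge0$ and $\Delta=D+\eta$. The field $F$ is *$(K,\eta)$-rigid* on a closed ball $\mathbb B$ about the origin if

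$$|\langle G'(z)v,w\rangle|\le K\big(\Delta(z)+\Delta(v)+\Delta(w)\big)\qquad\text{for all }z,v,w\in\mathbb B .$$

**Theorem 4.1.** *Let $F$ be monotone with $F(0)=0$, and let $\mathbb B$ have radius $\rho$.*

1. *If $q\ge2$ and $\|F^{(q)}\|\le L_q$ on $\mathbb B$, then $F$ is $(C_q\tau^{-3},\,L_q\rho^{q+1}\tau^q)$-rigid on $\mathbb B$ for every $\tau\in(0,1]$. The constant $C_q$ depends only on $q$.*
2. *If $F$ is real analytic, it is $(K,0)$-rigid on $\mathbb B$ for some $K$.*

*Remark:* The dissipation depends only on the symmetric part of $F'$. The theorem says that it also controls the variation of the skew-symmetric part, which in a zero-sum game is the interaction between the players.

## 5 Analysis of zero-sum games

Simultaneous gradient descent fails the bilinear test. We now apply the test to the three remedies.

### 5.1 Alternating updates and RK4

**Corollary 5.1.** *Theorems 3.1 and 3.2 hold on convex-concave games for alternating gradient descent, with any learning rate ratio and any fixed numbers of updates per turn. They hold for classical RK4 on all monotone games.*

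### 5.2 Explicit regularization

Consider simultaneous gradient descent with learning rates $\alpha h,\lambda h$ on the losses

$$L_1=-E+hc_1|\nabla_\theta E|^2+hs_1|\nabla_\phi E|^2,\qquad L_2=E+hc_2|\nabla_\phi E|^2+hs_2|\nabla_\theta E|^2 ,$$

where $c_1,c_2,s_1,s_2$ are fixed real numbers.

**Corollary 5.2.** *This scheme passes the test if $\alpha c_1+\lambda c_2>\alpha\lambda/2$ and fails if $\alpha c_1+\lambda c_2<\alpha\lambda/2$, whatever $s_1$ and $s_2$ are. With the choice $c_1=\alpha/4$, $c_2=\lambda/4$ of Rosca et al. (2021), it passes if and only if $\alpha\ne\lambda$.*

*Remark:* The self terms $s_1,s_2$ play no role in the criterion. This supports the distinction between self and interaction terms drawn by Rosca et al., now over unlimited time.

## 6 Related work

**Backward error analysis:** Our question comes from Rosca et al. (2021), who extended the analysis of Barrett and Dherin (2021) to games. Lu (2022) and Chavdarova, Jordan and Zampetakis (2021) use related high-resolution equations to study particular saddle-point methods.

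**Two-player games:** Alternating updates are well understood on bilinear games (Gidel et al., 2019; Bailey, Gidel and Piliouras, 2020), and Nan et al. (2026) prove an $O(1/T)$ rate for matrix games. Zhang et al. (2022) prove local complexity $O(\kappa\log(1/\epsilon))$ and give a computer-aided global analysis for bilinear coupling.

For general coupling, the best published global bound we know is $O(\kappa^{3/2}\log(1/\epsilon))$, due to Lee, Cho and Yun (2024). They assume only a Lipschitz gradient, and suggest that non-quadratic games may force a superlinear dependence on $\kappa$. Theorem 3.2 rules this out for polynomials of bounded degree, and brings the exponent arbitrarily close to $1$ as $q$ grows. Extragradient (Nemirovski, 2004) and alternating negative momentum (Shugart, Wang and Altschuler, 2026) converge under a Lipschitz assumption alone. Both damp bilinear rotations, which our test does not require.

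The closest structural result is that of Holding and Lestas (2017): the limiting solutions of a convex-concave flow solve $\dot z=-Jz$. Theorem 4.1 is a quantitative form of this phenomenon, in the spirit of Korn's inequality, and part 2 of Theorem 3.1 is its discrete counterpart.

**Numerical stability:** A classical precedent for deciding nonlinear stability by a scalar test is Dahlquist's (1978) theorem for implicit one-leg methods. Explicit Runge–Kutta methods often fail to decrease the Euclidean energy (Ranocha and Ketcheson, 2020), and modified norms can repair this for linear systems (Achleitner, Arnold and Jüngel, 2023). Correcting an energy to spread dissipation along a conservative motion is the idea of hypocoercivity (Villani, 2009). Lemma A.1 is a Bernstein inequality of the kind studied by Roytwarf and Yomdin (1997). Lemma B.2 is a standard Fourier multiplier argument.

## 7 Discussion

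In analytic convex-concave games, a calculation on $E=\phi\theta$ decides whether a scheme inherits the convergence of the flow. The results concern deterministic, unconstrained, monotone games, so they do not cover neural GANs. The threshold $h_0$ in Theorem 3.1 is not explicit for general analytic games. We have not optimized $a_0$, so part 2 of Theorem 3.2 improves on $\kappa^{3/2}$ only for large $q$.

# Supplementary Material

## A Proof of the rigidity theorem (Theorem 4.1)

Let $\Sigma$ be a fixed compact interval or simplex, and let $O\subset\Sigma$ be a fixed closed ball of positive radius. For $\psi\in C^q(\Sigma)$,

$$\|\psi\|_{C^1(\Sigma)}\le C_q\Big(\sup_O|\psi|+\sup_\Sigma\|\psi^{(q)}\|\Big).\tag{A.1}$$

Indeed, the last term controls the $C^1$ distance from $\psi$ to its Taylor polynomial of degree $q-1$, and all norms on these polynomials are equivalent.

### A.1 Finite smoothness

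In this subsection $C$ depends only on $q$. Put $(v_1,v_2,v_3)=(z,v,w)$, let $\eta=L_q\rho^{q+1}\tau^q$, and let $m=\sum_i\Delta(v_i)$. On the unit $\ell_1$ ball of $\mathbb R^3$ define

$$\hat G_i(u)=\Big\langle G\Big(\sum_ju_jv_j\Big),v_i\Big\rangle .$$

This field is monotone, $\hat G(0)=0$, the matrix $\hat G'(0)$ is symmetric, and $\tau^q\|\hat G^{(q)}\|\le Cm$. The number $\langle G'(z)v,w\rangle$ is an entry of $\hat G'(e_1)$. It therefore suffices to prove $\|\hat G'(e_1)\|\le Cm\tau^{-3}$.

**Step 1: The axes.** The function $t\mapsto\hat G_i(te_i)$ is nondecreasing on $[0,1]$, from $0$ to $D(v_i)$. Apply (A.1) to $t\mapsto\hat G_i(\tau te_i)$ with $\Sigma=[-1,1]$ and $O=[0,1]$. This gives $|\hat G_i(-\tau e_i)|\le Cm$.

**Step 2: The vertices.** Fix $i\ne j$. For $s,t\in\{1,-\tau\}$ put $x_t=\hat G_j(te_i)/t$ and $y_s=\hat G_i(se_j)/s$. Monotonicity between $te_i$ and $se_j$, together with Step 1, gives

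$$st\,(x_t+y_s)\le t\hat G_i(te_i)+s\hat G_j(se_j)\le Cm(|s|+|t|).$$

So each of the four numbers $\operatorname{sign}(st)(x_t+y_s)$ is at most $Cm/\tau$. They sum to zero, and hence $|x_1+y_1|\le Cm/\tau$.

Let $A$ be the skew-symmetric part of the matrix with columns $\hat G(e_i)$, and let $H(u)=\hat G(u)-Au$. Then $H$ is monotone, and $|H|\le Cm/\tau$ at the vertices of $\Sigma=\operatorname{conv}\{0,e_1,e_2,e_3\}$.

**Step 3: The derivative.** For $u\in\Sigma$ and a vertex $y$,

$$\langle H(u),y-u\rangle\le\langle H(y),y-u\rangle\le Cm/\tau .$$

The left side is affine in $y$, so it obeys this bound for every $y\in\Sigma$. Fix a closed ball $O$ in the interior of $\Sigma$, and let $b\in\{0,e_1\}$. Points of $b+\tau(O-b)$ have distance at least $\tau/C$ from the boundary of $\Sigma$, so $|H|\le Cm\tau^{-2}$ there. Applying (A.1) to $u\mapsto H(b+\tau(u-b))$ gives $\|H'(b)\|\le Cm\tau^{-3}$.

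The skew-symmetric part of $H'(0)$ is $-A$. Therefore $\|\hat G'(e_1)\|\le\|H'(e_1)\|+\|H'(0)\|\le Cm\tau^{-3}$. ∎

### A.2 Analytic fields

**Lemma A.1.** *Let $Y$ be compact and semialgebraic, and let $\psi$ be real analytic near $Y\times\Sigma$. There is $C$ such that $\|\psi(y,\cdot)\|_{C^1(\Sigma)}\le C\sup_O|\psi(y,\cdot)|$ for all $y\in Y$.*

*Proof.* Otherwise the set

$$Z=\{(y,c)\in Y\times(0,1]:\ \sup_O|\psi(y,\cdot)|<c\,\|\psi(y,\cdot)\|_{C^1(\Sigma)}\}$$

has a point $(y_0,0)$ in its closure. The set $Z$ is subanalytic, because bounded subanalytic sets are closed under projections, finite unions and differences (Bierstone and Milman, 1988). The curve selection lemma (Hironaka, 1973) says that every point in the closure of a subanalytic set is the value at $s=0$ of a real analytic arc that lies in the set for small $s>0$.

Let $(y(s),c(s))$ be such an arc. The function $\psi(y(s),u)$ is not identically zero, so it equals $s^k\tilde\psi(s,u)$ with $\tilde\psi$ analytic and $\tilde\psi(0,\cdot)\not\equiv0$. By the identity theorem, $\sup_O|\tilde\psi(0,\cdot)|>0$. Dividing the inequality that defines $Z$ by $s^k$ and letting $s\to0$ gives a contradiction. ∎

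Now run Steps 1–3 with $\tau=1$ and $\eta=0$. The functions to which (A.1) was applied depend analytically on $(v_1,v_2,v_3)\in\mathbb B^3$. Lemma A.1 replaces (A.1) and has no remainder term. This proves part 2. ∎

## B Proof of the main theorems

**Notation:** Fix a scheme that passes the test, and an admissible $F$ that is $(K,\eta)$-rigid with $\|F'\|\le L$ on a ball $\mathbb B$ of radius $\rho$. Put $\varepsilon=hL$ and $X=hJ$, so that $\|X\|\le\varepsilon$.

Constants $C$ depend only on the scheme. The symbols $\lesssim$ and $O(\cdot)$ hide a factor $CK^a$, where $a$ is an absolute constant. "Small $\varepsilon$" means $\varepsilon\le1/(CK^a)$. For power series, $O(x^j)$ has its usual meaning.

### B.1 The scheme on the bilinear part

Let $\mathcal A$ be the algebra of convergent power series $\sum c_nx^n$, where the $c_n$ are coefficients and $xc=c^\sharp x$. For a symmetric scheme we allow only scalar $c_n$. Let $\mathcal A_0$ consist of the series without constant term.

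In a convex-concave game $J$ is block off-diagonal, so $Xc=c^\sharp X$. We may therefore substitute $x=X$ in both admissible cases. For $a\in\mathcal A_0$ we have $\|a(X)\|\le C\varepsilon$, and $a(X)^\top$ is again the value of a series in $\mathcal A_0$. Only finitely many series will occur, all determined by the scheme.

On the field $Jz$, one update multiplies $(z,p)$ by $\Lambda(X)$, where $\Lambda$ is a matrix over $\mathcal A$. Its constant term is $\operatorname{diag}(1,M)$, and its top left entry is $1-x+O(x^2)$.

**Lemma B.1.** *There is a matrix $S=I+O(x)$ over $\mathcal A$ with $S\Lambda S^{-1}=\operatorname{diag}(r,M+O(x))$, where $r=1-x+O(x^2)$ has real scalar coefficients.*

*Proof.* Use the Banach algebra norm $\sum\|c_n\|t^n$ with $t$ small, so that $\Lambda$ is close to its constant term. Let $\Pi$ be the Riesz projection of $\Lambda$ for a small circle around $1$. It is real, it commutes with $\Lambda$, and it equals $\Pi_0+O(x)$ with $\Pi_0=\operatorname{diag}(1,0)$. The matrix

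$$S_1=\Pi_0\Pi+(I-\Pi_0)(I-\Pi)=I+O(x)$$

satisfies $S_1\Pi=\Pi_0S_1$, so $S_1\Lambda S_1^{-1}$ is block diagonal. Conjugation changes the first-order term by a commutator with $\operatorname{diag}(1,M)$, and this commutator has zero top left entry. The top left block is thus $r_0=1-x+O(x^2)$.

Let $\sigma=\operatorname{diag}(I,-I)$. Write $r_0=r_{\rm e}+v$ with $v=o+\sigma a+\sigma b$, where $r_{\rm e},a$ are even scalar series and $o,b$ are odd scalar series. The three terms of $v$ anticommute, so

$$v^2=o^2+a^2-b^2=x^2(1+O(x^2)).$$

Let $w=-x+O(x^3)$ be the odd scalar series with $w^2=v^2$. Then $(v+w)v=w(v+w)$, and $v+w=-2xS_2$ with $S_2=1+O(x)$. Canceling $x$ gives $S_2v=wS_2$. Take $r=r_{\rm e}+w$ and $S=\operatorname{diag}(S_2,I)S_1$. ∎

From now on we use the coordinates $(\zeta,\pi)=S(X)(z,p)$.

On $E=\phi\theta$ the matrix $X$ has eigenvalues $\pm ih$, and $z_0\mapsto\zeta_0$ is invertible. The test therefore gives $|r(iy)|\le1$ for small real $y$. Write $r=e^{-\vartheta-\ell}$ with $\vartheta=x+O(x^3)$ odd and $\ell=O(x^2)$ even. Then $\ell(iy)\ge0$. For the given game we obtain

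$$r(X)=U(I-N),\qquad U=e^{-\vartheta(X)}\ \text{orthogonal},\qquad 0\preceq N\preceq C\varepsilon^2I .\tag{B.1}$$

Let $(\omega_n)_{n\in\mathbb Z}$ be the probability weights proportional to $(1+\varepsilon|n|)^{-4}$. They are comparable to $\varepsilon(1+\varepsilon|n|)^{-4}$.

**Lemma B.2.** *For $a\in\mathcal A_0$ and small $\varepsilon$, we have $a(X)=\sum_nc_nU^n$ with coefficients satisfying $\|c_n\|\le C\varepsilon\omega_n$. If $a$ is scalar, so are the $c_n$.*

*Proof.* Since $a=a_1+\sigma a_2$ with $a_1,a_2$ scalar, we may assume that $a$ is scalar. Write $a=b\circ\vartheta$ with $b(0)=0$. The eigenvalues $iy$ of $\vartheta(X)$ satisfy $|y|\le2\varepsilon$.

Let $\chi$ be a smooth even cutoff, equal to $1$ on $[-2,2]$ and supported in $[-3,3]$. The function $b(iy)\chi(y/\varepsilon)$ has support of length at most $6\varepsilon$, and its $j$-th derivative is at most $C\varepsilon^{1-j}$ for $j\le4$. Its Fourier series $\sum c_ne^{-iny}$ therefore has $|c_n|\le C\varepsilon^2(1+\varepsilon|n|)^{-4}$. The $c_n$ are real by conjugate symmetry. Evaluate this series on the spectrum of $\vartheta(X)$. ∎

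### B.2 Consequences of rigidity

The function $\Gamma$ is convex in $z$ and satisfies $\Gamma(z,u)\le\langle F(z),z-u\rangle$. Put $\Phi(u)=-\Gamma(0,u)$.

For the monotone gap, $\Phi=D$. For the duality gap, write $u=(\phi,\theta)=u_1+u_2$ with $u_1=(\phi,0)$. Then $\Phi(u)=E(0,\theta)-E(\phi,0)=\Gamma(u,0)$. Concavity and convexity along the two axes give

$$\Phi(u)\le D(u),\qquad D(tu_i)\le\frac{t}{1-t}\,\Phi(u)\quad(0\le t<1,\ i=1,2).\tag{B.2}$$

**Lemma B.3.** *Let $z,v,w\in\mathbb B$, let $c,c'$ be coefficients of norm at most $1$ (scalar if the scheme is symmetric), and let $H$ be $G'(z)$ or its transpose. Then*

$$|\langle Hcv,c'w\rangle|\lesssim\Delta(z)+\Delta(v)+\Delta(w),\qquad|Hcv|^2\lesssim L\big(\Delta(z)+\Delta(v)\big),\tag{B.3}$$

$$|\langle G(z),cw\rangle|\lesssim\Delta(z)+\Delta(w),\qquad|G(z)|^2+|\nabla D(z)|^2\lesssim L\Delta(z),\tag{B.4}$$

$$|D(w)-D(z)|\lesssim\sqrt{L\Delta(z)}\,|w-z|+L|w-z|^2.\tag{B.5}$$

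*Proof.* For scalar coefficients the first bound is rigidity. Otherwise $cv$ is a bounded combination of $v_1/2$ and $v_2/2$, and $D(v_i/2)\le D(v)$ by (B.2). The same applies to $c'w$.

For the second bound let $t^2=(\Delta(z)+\Delta(v))/L$. If $0<t\le\rho$, use the first bound with $c'=I$ and $w$ of length $t$ parallel to $Hcv$, noting that $D(w)\le Lt^2$. If $t=0$, let the length of $w$ tend to zero. If $t>\rho$, use $|Hcv|\le2L\rho$.

The bounds (B.4) follow from $G(z)=\int_0^1G'(tz)z\,dt$ and $\nabla D(z)=G(z)+G'(z)^\top z$. They show that $\sqrt\Delta$ is $O(\sqrt L)$-Lipschitz on $\mathbb B$, which gives (B.5). ∎

### B.3 The modified energy

Each stage can be written as $k_i=Xy_i+h\gamma_i$, where $\gamma_i$ is $G(z+\delta_i)$, $G'(z+\delta_i)\delta_i'$ or $G'(z+\delta_i)^\top\delta_i'$. Define

$$\bar\Delta=\sum_n\omega_n\Delta(U^n\zeta),\qquad\Theta=\Delta(\zeta)+\bar\Delta+|\pi|^2/h .$$

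Let $\Omega_n=\sum_{j\le n}\omega_j-\mathbf 1_{n\ge0}$ and $|\pi|_*^2=\sum_{j\ge0}|M^j\pi|^2$. The modified energy is

$$V=|\zeta|^2+\beta hW(\zeta)+|\pi|_*^2,\qquad W(\zeta)=\sum_n\Omega_nD(U^n\zeta).$$

Since $|\Omega_n|\le C(1+\varepsilon|n|)^{-3}$, we have

$$\sum_n|\Omega_n|\le C/\varepsilon,\qquad\sum_n\Omega_n^2/\omega_{n+1}\le C/\varepsilon^2.\tag{B.6}$$

In particular $|hW(\zeta)|\le C|\zeta|^2$ on $\mathbb B$. We always take $\beta\in(0,1]$ small enough that $\beta|hW(\zeta)|\le|\zeta|^2/2$.

**Lemma B.4.** *There is $\beta$, depending only on the scheme and $K$, with $1/\beta\lesssim1$ and with the following property for small $\varepsilon$. If $z,\hat z,\zeta,\zeta^+$ and all the points $z+\delta_i$ lie in $\mathbb B$, then*

$$V^+\le V-h\Delta(\zeta)-\tfrac14|\pi|^2-\tfrac14\beta h\bar\Delta+2h\eta,\tag{B.7}$$

$$\Delta(\hat z)\lesssim\Theta,\qquad|\langle\gamma_i,cw\rangle|\lesssim\Theta+\Delta(w),\tag{B.8}$$

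*for all $c$ and $w$ as in Lemma B.3.*

*Proof.* **Step 1: Expand the update.** Regard $\gamma=(\gamma_i)$ as an input to the linear scheme, and put $\xi=|\pi|+h|\gamma|$. By induction on the stages, each of the vectors $\delta_i$, $\delta_i'$, $z-\zeta$ and $\hat z-z$ has the form

$$\delta=a(X)\zeta+e,\qquad a\in\mathcal A_0,\quad|e|\le C\xi .\tag{B.9}$$

Lemma B.1 gives, with some $b_i\in\mathcal A_0$,

$$\zeta^+=U(I-N)\zeta-h\sum_i\big(B_i+b_i(X)\big)\gamma_i,\qquad|\pi^+-M\pi|\le C(\varepsilon|\pi|+h|\gamma|).\tag{B.10}$$

**Step 2: Bound the nonlinear terms.** Let $Q$ be the maximum of $\Delta$ on the segments from $\zeta$ to $\hat z$ and to the points $z+\delta_i$. Let $y$ lie on one of these segments, let $H$ be $G'(y)$ or its transpose, and let $\delta$ have the form (B.9). Expand $a(X)$ by Lemma B.2 and apply (B.3) and (B.4) term by term. This yields

$$\begin{aligned}|\langle H\delta,cw\rangle|&\lesssim\varepsilon\big(Q+\bar\Delta+\Delta(w)\big)+\xi\sqrt{L(Q+\Delta(w))},\\|H\delta|^2&\lesssim\varepsilon^2L(Q+\bar\Delta)+L^2\xi^2,\\|\langle\nabla D(y),\delta\rangle|&\lesssim\varepsilon(Q+\bar\Delta)+\xi\sqrt{LQ}.\end{aligned}$$

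Integrate the third bound along the segments and absorb the terms in $Q$. We get $Q\lesssim\Delta(\zeta)+\varepsilon\bar\Delta+L\xi^2$. The second bound and (B.4) give $|\gamma|^2/L\lesssim Q+\varepsilon\bar\Delta+L\xi^2$. Also $L\xi^2\le2\varepsilon\Theta+2\varepsilon^2|\gamma|^2/L$. For small $\varepsilon$ these three inequalities imply

$$Q+|\gamma|^2/L\lesssim\Delta(\zeta)+\varepsilon\Theta,\qquad L\xi^2\lesssim\varepsilon\Theta .\tag{B.11}$$

The first bound now reads

$$|\langle H\delta,cw\rangle|\lesssim\sqrt\varepsilon\,\big(\Theta+\Delta(w)\big).\tag{B.12}$$

Together with (B.4) and (B.11), this proves (B.8).

**Step 3: The quadratic terms.** For a stage of the first form, integrating (B.12) along its segment gives $\langle B_i\gamma_i,\zeta\rangle=\langle B_iG(\zeta),\zeta\rangle+O(\sqrt\varepsilon\,\Theta)$. For the other stages, (B.12) gives $\langle B_i\gamma_i,\zeta\rangle=O(\sqrt\varepsilon\,\Theta)$. Hence

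$$\sum_i\langle B_i\gamma_i,\zeta\rangle=D(\zeta)+O(\sqrt\varepsilon\,\Theta).$$

When we square (B.10), the other cross terms have the form $h\langle\gamma_i,a(X)\zeta\rangle$ with $a\in\mathcal A_0$. They are $O(\varepsilon h\Theta)$ by Lemma B.2 and (B.8). Moreover $h^2|\gamma|^2\lesssim\varepsilon h\Theta$ and $|M\pi|_*^2=|\pi|_*^2-|\pi|^2$. Using (B.1), we conclude that

$$|\zeta^+|^2+|\pi^+|_*^2\le|\zeta|^2+|\pi|_*^2-\langle\zeta,N\zeta\rangle-2hD(\zeta)-\tfrac12|\pi|^2+O(\sqrt\varepsilon\,h\Theta).\tag{B.13}$$

**Step 4: The correction.** Since $\Omega_{n-1}-\Omega_n=\mathbf 1_{n=0}-\omega_n$,

$$W(U\zeta)-W(\zeta)=\Delta(\zeta)-\bar\Delta .$$

Let $e=\zeta^+-U\zeta$. By (B.5), (B.6) and Cauchy–Schwarz,

$$|W(\zeta^+)-W(U\zeta)|\lesssim\varepsilon^{-1}\sqrt{L\bar\Delta}\,|e|+\varepsilon^{-1}L|e|^2 .$$

So this difference is at most $\bar\Delta/2+O(\varepsilon^{-2}L|e|^2)$. By (B.1), (B.10) and (B.11),

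$$\varepsilon^{-2}L|e|^2\lesssim L\langle\zeta,N\zeta\rangle+\Delta(\zeta)+\varepsilon\Theta .$$

Therefore

$$hW(\zeta^+)-hW(\zeta)\le-\tfrac12h\bar\Delta+O\big(h\Delta(\zeta)+\varepsilon h\Theta+\varepsilon\langle\zeta,N\zeta\rangle\big).$$

Choose $\beta$ so that $\beta$ times this last implied constant is at most $1/2$. Add $\beta$ times this inequality to (B.13), and recall that $D=\Delta-\eta$. We obtain

$$V^+\le V-\tfrac32h\Delta(\zeta)-\tfrac12|\pi|^2-\tfrac12\beta h\bar\Delta+2h\eta+O(\sqrt\varepsilon\,h\Theta).$$

For small $\varepsilon$ the last term is at most $\beta h\Theta/4$, and (B.7) follows. ∎

### B.4 Boundedness and the gap

**Proposition B.5.** *Let $\rho=4R$, $|z_0|\le R$ and $hT\eta\le R^2$, with $\varepsilon$ small. Then $|z_t|\le3R$ for $t\le T$, and*

$$h\sum_{t<T}\Theta_t\lesssim R^2,\qquad\operatorname{Gap}(\bar z_T)\lesssim\frac{R^2}{hT}.$$

*Proof.* **Step 1: Boundedness.** The matrix $M$ is a strict contraction for $|\cdot|_*$. As long as $|z_t|\le3R$, induction on the updates and stages therefore gives $|k_i|\le4\varepsilon R$ and $|p|\le C\varepsilon R$. All points named in Lemma B.4 then have norm at most $7R/2$.

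We have $V_0\le2R^2$, so (B.7) gives $V_{t+1}\le4R^2$ for $t<T$. Hence $|z_{t+1}|\le\sqrt8R+C\varepsilon R\le3R$, which closes the induction. Summing (B.7) bounds $h\sum\Theta_t$.

**Step 2: Comparing $\Delta$ and $\Phi$.** Let $u\in\mathbb B$. Rigidity gives $|\frac d{dt}D(tu)|\le6Kt\,\Delta(u)$ for $t\in[0,1]$. With $\nu=1/(24K)$ and $s=1-2\nu$, it follows that

$$D(tu)\le3Kt^2\Delta(u),\qquad\Delta(u)\le2\Delta(su).\tag{B.14}$$

We claim that

$$\Delta(u)\lesssim\Phi(u)+\eta .\tag{B.15}$$

Only the duality gap needs an argument. Let $E_1$ be the convex-concave function with field $G$ and $E_1(0)=0$. For $t,t'\in[0,1-\nu]$,

$$E_1(tu_1)+\langle G(tu_1),t'u_2\rangle\le E_1(tu_1+t'u_2)\le E_1(t'u_2)-\langle G(t'u_2),tu_1\rangle .$$

The values on the axes are at most $\Phi(u)$ in modulus. By (B.2) and (B.4), we get $|E_1(tu_1+t'u_2)|\lesssim\Phi(u)+\eta$. Convexity and concavity also give

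$$\nu\langle G(su),u\rangle\le E_1(su+\nu u_2)-E_1(su+\nu u_1).$$

Thus $D(su)\lesssim\Phi(u)+\eta$, and (B.14) gives (B.15).

**Step 3: The gap.** Since $B_iJ=JB_i^\sharp$, the update is $z^+=z-hJ\hat z-h\sum_iB_i\gamma_i$. The point $\hat z/s$ lies in $\mathbb B$, and $\Delta(\hat z/s)\lesssim\Theta$ by (B.8) and (B.14). Convexity of $\Gamma$ gives

$$\begin{aligned}\Gamma(\hat z,u)&\le-2\nu\Phi(u)+s\langle F(\hat z/s),\hat z/s-u\rangle\\&=-2\nu\Phi(u)+sD(\hat z/s)+\frac{\langle z^+-z,u\rangle}h+\Big\langle\sum_iB_i\gamma_i-sG(\hat z/s),\,u\Big\rangle .\end{aligned}$$

Apply (B.4) and (B.8) with $w=tu$, where $0<t\le1$. By (B.14) and $\eta\le\Theta$, the last inner product is $O(\Theta/t+t\Delta(u))$. By (B.15) we can choose $t$, with $1/t\lesssim1$, so that it is at most $2\nu\Phi(u)+O(\Theta)$. Hence

$$\Gamma(\hat z,u)\le\langle z^+-z,u\rangle/h+O(\Theta).$$

Average over the updates and use the convexity of $\Gamma$ again. The first term telescopes, and Step 1 bounds the second. ∎

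### B.5 Analytic games (Theorem 3.1)

Part 1 follows from Theorem 4.1 and Proposition B.5 with $\eta=0$.

Let $\mathcal N=\{D=0\}$. By (B.4), applied on every ball, $\mathcal N$ is the zero set of $G$. It is convex because $G$ is continuous and monotone. If $v\in\mathcal N$, then $D(tv)=0$ for $t\in[0,1]$, and by analyticity for all real $t$. So $\mathcal N$ is a linear subspace.

For $v\in\mathcal N$ we have $\langle G(z),z-tv\rangle\ge0$ for all $t$. Hence $G(z)\perp v$ and $G'(z)^\top v=0$ for all $z$. Since $G'+G'^\top$ is positive semidefinite, also $G'(z)v=0$. Thus every $\gamma_i$ is orthogonal to $\mathcal N$.

Let $\mathcal U$ be the largest $J$-invariant subspace of $\mathcal N$, and let $P$ be the orthogonal projection onto it. As $J$ is skew-symmetric, $P$ commutes with $J$. In a convex-concave game, (B.2) gives $\sigma\mathcal N=\mathcal N$, and then $\sigma J=-J\sigma$ gives $\sigma\mathcal U=\mathcal U$. So $P$ commutes with all coefficients of the scheme. Since $P\gamma_i=0$, we conclude that $Pz_t=z_t^{\rm bil}$.

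We know that $\sum_t\Theta_t<\infty$. Hence $\pi_t\to0$, and every limit point $\zeta$ of the bounded sequence $\zeta_t$ satisfies $U^n\zeta\in\mathcal N$ for all $n\in\mathbb Z$. By Lemma B.2 with $a=x$, the span of these vectors is $J$-invariant, so $\zeta\in\mathcal U$. Therefore $(I-P)\zeta_t\to0$. As $P$ commutes with the entries of $S(X)$, also $(I-P)z_t\to0$. This proves part 2.

Suppose that the flow $z(t)$ converges to $z_\infty$. Then $F(z_\infty)=0$, so $z_\infty\in\mathcal N$ and $Jz_\infty=0$, whence $z_\infty\in\mathcal U$. The vector $Pz(t)-z_\infty=e^{-tJ}(Pz_0-z_\infty)$ has constant norm and tends to zero. So $Pz_0=z_\infty$, the run $z_t^{\rm bil}$ is constant, and part 3 follows from part 2. ∎

### B.6 Dimension-free rates (Theorem 3.2)

Constants may now depend on $q$. If $F$ is $\mu$-strongly monotone, then $D(\zeta)\ge\mu|\zeta|^2$ and $\mu h\le1$. So (B.7) gives

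$$V^+\le(1-\mu h/C)V+2h\eta ,\tag{B.16}$$

with $C$ independent of $K$. We also have $|z_t|^2\le CV_t$ and $V_0\le2|z_0|^2$.

For part 1, Theorem 4.1 with $L_q=0$ and $\tau=1$ gives $K=C_q$ and $\eta=0$. Apply Proposition B.5 and (B.16).

For the gap in part 2, take $\tau=T^{-1/q}$. Then $K=C_qT^{3/q}$ and $\eta=4^{q+1}LR^2/T$. With $h=1/(CK^aL)$ and $C$ large, Proposition B.5 applies and gives $\operatorname{Gap}(\bar z_T)\le CK^{2a}LR^2/T$.

For the linear rate in part 2, note that $V$ depends on $K$ but not on $\rho$ or $\eta$. While $V_t\le2R^2$, the points named in Lemma B.4 lie in the ball of radius $\rho_t=\min\{4R,C\sqrt{V_t}\}$. On this ball Theorem 4.1 gives $K=C_q\tau^{-3}$ and $\eta\le CL\tau^qV_t$.

Choose $\tau^q=1/(C'\kappa)$ with $C'$ large, and $h=1/(CK^aL)$. Then (B.16) becomes $V_{t+1}\le(1-\mu h/(2C))V_t$. This preserves $V_t\le2R^2$, and $1/(\mu h)\le C\kappa^{1+3a/q}$. Both claims follow with $a_0=6a$. ∎

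## C Proof of the corollaries

On $E=\phi\theta$, a player's gradient does not depend on its own parameter. The updates within one turn therefore combine into a single step, of total size $\alpha h$ or $\lambda h$. The alternating update matrix has determinant $1$ and trace $2-\alpha\lambda h^2$, so its powers are bounded for small $h$. For RK4, $|r(iy)|^2=1-y^6/72+y^8/576$. This proves Corollary 5.1.

The gradients of the regularizers in Section 5.2 are Jacobian-vector products, so that method is a scheme. On $E=\phi\theta$ the self terms have zero gradient in the player's own parameter, and the update matrix is

$$\begin{pmatrix}1-2\alpha c_1h^2&\alpha h\\-\lambda h&1-2\lambda c_2h^2\end{pmatrix}.$$

For small $h$ its eigenvalues are not real, and their squared modulus is

$$1+h^2(\alpha\lambda-2\alpha c_1-2\lambda c_2)+4\alpha\lambda c_1c_2h^4 .$$

For $c_1=\alpha/4$ and $c_2=\lambda/4$ this equals $1-h^2(\alpha-\lambda)^2/2+\alpha^2\lambda^2h^4/4$. Corollary 5.2 follows. ∎

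## D A smooth counterexample (Theorem 3.3)

The updates are $\phi^+=\phi+h\nabla_\phi E(\phi,\theta)$ and $\theta^+=\theta-h\nabla_\theta E(\phi^+,\theta)$. Fix $n\ge6$, identify $\mathbb R^2$ with $\mathbb C$, and take indices modulo $n$. For $h=2\sin(\pi/n)$, the points

$$\phi_j=e^{2\pi ij/n},\qquad\theta_j=i\,e^{\pi i(2j+1)/n}$$

form a periodic orbit on the game $\langle\phi,\theta\rangle$. We first construct a function $g_n$, convex in $\phi$ and concave in $\theta$, that can be subtracted from this game without changing the orbit.

**Step 1: Near two polygons.** Let $\mathcal P_1$ and $\mathcal P_2$ be the convex hulls of the $\phi_j$ and of the $\theta_j$. Let $c=\cos(2\pi/n)$. Choose a smooth convex $\chi$ that vanishes on $(-\infty,c]$ and has $\chi(1)=1$. Put

$$s=\chi'(1)\ge1,\quad w=1+\frac c2-\frac1{4s},\quad u_j(\phi)=\chi(\langle\phi,\phi_j\rangle),\quad v_j(\theta)=\chi(\langle\theta,\theta_j\rangle),$$

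$$g=\sum_j\Big[u_j\big(1+\tfrac12\langle\theta,\theta_{j-1}\rangle\big)-v_j\big(1+\tfrac12\langle\phi,\phi_j\rangle\big)+w(u_{j+1}-u_j)v_j\Big].$$

For fixed $\theta$, the function $g$ is $\sum_j\alpha_j(\theta)u_j$ plus an affine function. For fixed $\phi$, it is $-\sum_j\beta_j(\phi)v_j$ plus an affine function. Here

$$\alpha_j=1+\tfrac12\langle\theta,\theta_{j-1}\rangle+w(v_{j-1}-v_j),\qquad\beta_j=1+\tfrac12\langle\phi,\phi_j\rangle+w(u_j-u_{j+1}).$$

The function $\alpha_j-wv_{j-1}$ is concave. It equals $1/(4s)$ at $\theta_j$ and is at least $1/2$ at the other vertices. So $\alpha_j>0$ near $\mathcal P_2$. In the same way $\beta_j>0$ near $\mathcal P_1$, with $\beta_j(\phi_{j+1})=1/(4s)$. Direct evaluation gives

$$\nabla_\phi g(\phi_j,\theta_j)=\big(\tfrac14-\tfrac12\big)\phi_j,\qquad\nabla_\theta g(\phi_{j+1},\theta_j)=\big(\tfrac12-\tfrac14\big)\theta_j .\tag{D.1}$$

**Step 2: Extension.** For $i=1,2$, let $\psi_i\ge0$ be a smooth cutoff equal to $1$ near $\mathcal P_i$. Take their supports compact and contained in $\{\min_j\beta_j>0\}$ and $\{\min_j\alpha_j>0\}$, respectively. Let $\chi_0$ be smooth and zero on $(-\infty,0]$, with $\chi_0''>0$ on $(0,\infty)$. The convex function

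$$A_i(x)=\int_{|e|=1}\chi_0\big(\langle x,e\rangle-\max_{y\in\mathcal P_i}\langle y,e\rangle\big)\,de$$

vanishes with its gradient on $\mathcal P_i$, and has positive definite Hessian outside it. Let $b(x)$ be the positive multiple of $\chi_0(|x|-1/2)$ with $\nabla b(x)=x/4$ on the unit circle. Define

$$g_n=\psi_1(\phi)\psi_2(\theta)\,g+\Lambda\big(A_1(\phi)-A_2(\theta)\big)+b(\phi)-b(\theta).$$

The first term can fail to be convex in $\phi$ only for $\phi$ in a compact set disjoint from $\mathcal P_1$. The analogous statement holds for concavity in $\theta$. For a large constant $\Lambda$, the second term repairs both failures.

So $g_n$ is convex in $\phi$ and concave in $\theta$. Its two diagonal Hessian blocks are definite where $|\phi|>1/2$ and $|\theta|>1/2$, respectively. It vanishes where $|\phi|,|\theta|\le1/2$. By (D.1),

$$\nabla_\phi g_n(\phi_j,\theta_j)=0,\qquad\nabla_\theta g_n(\phi_{j+1},\theta_j)=0 .$$

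**Step 3: One game for all $n$.** Let $\tilde g_n(z)=a_ng_n(4^nz)$, with $a_n>0$ chosen inductively. The game $\langle\phi,\theta\rangle-\tilde g_n$ has the orbit above scaled by $4^{-n}$. This orbit queries gradients at $2n$ distinct points, and all earlier $\tilde g_m$ vanish near them.

Once $a_n$ is chosen, fix bump functions equal to $1$ near these points, with disjoint supports in the region $\frac34<4^n|\phi|,\,4^n|\theta|<\frac54$. Let $f_n$ be a sum of these bumps times linear functions of slope at most $\delta_n$. Choose $\delta_n>0$ so small that every such $f_n$ has $\|f_n\|_{C^n}\le2^{-n}$, and that $\tilde g_n+f_n$ keeps the Hessian properties of $\tilde g_n$.

Choose the later $a_m$ so small that $\tilde g_m$ has $C^m$ norm at most $2^{-m}$ on the ball of radius $m$, and that $\sum_{m>n}|\nabla\tilde g_m|\le\delta_n/2$ on the unit ball.

Now translate the $\phi$-components of the $n$-th orbit by a common nonzero vector. If the vector is small enough, the query points stay where their bumps equal $1$, and the update equations for $\langle\phi,\theta\rangle-\tilde g_n$ fail by gradient errors of at most $\delta_n/2$. Choose the slopes in $f_n$ to cancel these errors and the gradients of the later $\tilde g_m$. The other $f_m$ vanish near this orbit. Each translated orbit is then an exact periodic orbit of the $C^\infty$ game

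$$E=\langle\phi,\theta\rangle-\sum_{n\ge6}(\tilde g_n+f_n),$$

and its average is not zero.

The diagonal Hessian blocks of $E$ are definite for $\phi\ne0$ and $\theta\ne0$, respectively, so $E$ is strictly concave in $\phi$ and strictly convex in $\theta$. The origin is its unique equilibrium. Since $\frac d{dt}|z|^2=-2D(z)<0$ for $z\neq0$, the flow converges to the origin from every point. ∎
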